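# A short convergence proof for the cautious BFGS algorithm with modified Armijo-type line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Huang and Zheng proved that their cautious Broyden-Fletcher-Goldfarb-Shanno (BFGS) algorithm satisfies $\liminf_{k\to\infty}\|g_k\|=0$ without convexity. Their proof depends on a theorem of Byrd and Nocedal, obtained from a trace and log-determinant potential. This paper gives a self-contained proof that uses neither a trace nor a potential. If the gradients stayed away from zero, the norm of the BFGS matrix would grow at most linearly in the number of updates, while its determinant would grow exponentially. We assume that the objective is continuously differentiable and bounded below, that its gradient is Lipschitz continuous on the initial level set, and that the Lipschitz estimates in the line search are positive and bounded. These conditions follow from the original ones.

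**Keywords:** unconstrained optimization; cautious BFGS; Armijo-type line search; global convergence; determinant

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ is continuously differentiable, has gradient $g$, and need not be convex. Vector norms are Euclidean and matrix norms are spectral. For iterates $x_k$, write

$$f_k=f(x_k),\qquad g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

The BFGS method searches along $d_k=-B_k^{-1}g_k$ and revises the symmetric positive definite matrix $B_k$ by the formula

$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}. \tag{2}$$

To treat nonconvex problems, Li and Fukushima [1] introduced the cautious rule

$$B_{k+1}=\begin{cases}U(B_k,s_k,y_k), & \text{if } y_k^Ts_k\ge \epsilon\|g_k\|^\gamma\|s_k\|^2,\\ B_k, & \text{otherwise,}\end{cases} \tag{3}$$

with constants $\epsilon,\gamma>0$. Wan, Huang and Zheng [2] combined (3) with a modified Armijo-type line search. Their main result [2, Theorem 1] is that $\liminf_{k\to\infty}\|g_k\|=0$ when the initial level set is bounded, the gradient is Lipschitz continuous near that set, and the Lipschitz estimates are positive and bounded.

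There are two established routes to results of this kind. Powell [3] combines the recursions for the trace and the determinant of $B_k$; see [4, Section 4] for a version with skipped updates. Byrd and Nocedal [5] merge the two recursions into the potential $\psi(B)=\operatorname{tr}B-\ln\det B$. The proofs in [1, 2] quote their theorem. The shortest forms of the potential argument known to us are in [6, Section 6.4] and [7, Lemma 2.3]. Both routes depend on the amount of trace removed by the negative term in (2). A recent analysis of nonsmooth convex problems [8] replaces the trace by other energies, but also measures what this term removes.

We show that this part of the analysis can be left out. To bound $B_k$ from above, we discard the negative term. The resulting linear bound on $\|B_k\|$ is enough, because the decreases of $f$ are summable.

Multiplying determinant ratios and applying the arithmetic-geometric mean inequality is Powell's idea [3], and his proof is the closest to ours. The negative term is also discarded in the analysis of limited memory BFGS [9], where each matrix results from a bounded number of updates. Linear growth of $\|B_k\|$ is known to be harmless for trust region methods [10]. Our contribution is the observation that this crude bound suffices for full memory cautious BFGS with a line search.

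Section 2 recalls the line search and the algorithm. Section 3 proves global convergence. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 Modified Armijo-type line search rule and cautious BFGS algorithm

Fix $\sigma,\rho\in(0,1)$ and $\mu\ge0$. Given a descent direction $d_k$ and an estimate $L_k>0$ of the Lipschitz constant of $g$, put

$$\beta_k=-\frac{g_k^Td_k}{L_k\|d_k\|^2}.$$

The rule of [2] takes $\alpha_k$ to be the first $\alpha$ in the list $\beta_k,\beta_k\rho,\beta_k\rho^2,\dots$ for which

$$f(x_k+\alpha d_k)\le f_k+\sigma\alpha\Big(g_k^Td_k-\frac12\alpha\mu L_k\|d_k\|^2\Big). \tag{4}$$

Let $\Omega=\{x\in R^n\mid f(x)\le f(x_0)\}$. One argument gives both the termination of this search and the decrease estimate of [2].

**Proposition 1** *Suppose that $g$ is Lipschitz continuous on $\Omega$ with constant $L>0$. Let $x_k\in\Omega$, $g_k^Td_k<0$ and $0<L_k\le ML$. Then the search ends after finitely many trials, and*

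$$f_k-f(x_k+\alpha_kd_k)\ge\eta\,\frac{(g_k^Td_k)^2}{\|d_k\|^2},\qquad \eta=\frac{\sigma}{L}\min\Big\{\frac1M,\ \frac{\rho(1-\sigma)}{1+\sigma\mu M}\Big\}. \tag{5}$$

*Proof* Put $p=-g_k^Td_k>0$, and let $\varphi(\alpha)$ be the left side of (4) minus the right side. Then $\varphi(0)=0$ and $\varphi'(0)=-(1-\sigma)p<0$.

If a trial $\alpha$ is rejected, then $\varphi(\alpha)>0$, so $\varphi$ attains a negative minimum over $[0,\alpha]$ at an interior point $\tau$. From $\varphi(\tau)<0$ we get $x_k+\tau d_k\in\Omega$. Hence $\varphi'(\tau)=0$ gives

$$(1-\sigma)p=\big(g(x_k+\tau d_k)-g_k\big)^Td_k+\sigma\mu L_k\tau\|d_k\|^2\le L(1+\sigma\mu M)\,\alpha\|d_k\|^2 .$$

Rejected trials are thus bounded away from zero, and the search ends. Either $\alpha_k=\beta_k$ or $\alpha_k/\rho$ was rejected, and in both cases $\sigma\alpha_k\ge\eta p/\|d_k\|^2$. By (4), the decrease is at least $\sigma\alpha_kp$, which proves (5). □

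**Remark 1** Minimizing such an auxiliary function is a standard device for finding Wolfe steps; see [11]. Here it ensures that the Lipschitz condition is applied only at points of $\Omega$.

**Algorithm 1** (Cautious BFGS algorithm of [2])

Step 1. Take $x_0\in R^n$ and a symmetric positive definite matrix $B_0$. Put $k:=0$.

Step 2. Stop if $g_k=0$.

Step 3. Solve $B_kd_k=-g_k$.

Step 4. Select $L_k>0$ and compute $\alpha_k$ by the rule above.

Step 5. Put $x_{k+1}:=x_k+\alpha_kd_k$ and obtain $B_{k+1}$ from (3). Increase $k$ by one and go to Step 2.

**Remark 2** In [2], Step 2 has a positive tolerance, which only truncates the sequence generated here. The estimate suggested there is $L_k=s_{k-1}^Ty_{k-1}/\|s_{k-1}\|^2$, and its positivity is a hypothesis of the convergence theorem. We allow any estimates that satisfy item 3 of Assumption 1 below.

## 3 Global convergence

**Assumption 1**

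1. The continuously differentiable function $f$ is bounded below.
2. For some $L>0$, $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in\Omega$.
3. For some $M>0$, $0<L_k\le ML$ for all $k$.

The hypotheses of [2] imply Assumption 1. There $f$ is twice continuously differentiable and $\Omega$ is bounded, hence compact, which gives item 1. Item 2 is assumed there on a neighborhood of $\Omega$, and item 3 is unchanged.

The first lemma is classical. We prove it using the product form of the update, due to Brodlie, Gourlay and Greenstadt [12].

**Lemma 1** *Let $B$ be symmetric positive definite and let $y^Ts>0$. Then $B_+=U(B,s,y)$ is symmetric positive definite, and*

$$\|B_+\|\le\|B\|+\frac{\|y\|^2}{y^Ts},\qquad \frac{\det B}{\det B_+}=\frac{s^TBs}{y^Ts}. \tag{6}$$

*Proof* Put $a=\sqrt{s^TBs}$, $v=Bs/a$, $u=y/\sqrt{y^Ts}$ and $P=I+s(u-v)^T/a$. Then

$$P^TBP=B+v(u-v)^T+(u-v)v^T+(u-v)(u-v)^T=B-vv^T+uu^T=B_+ .$$

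Since $\det P=1+(u-v)^Ts/a=\sqrt{y^Ts}/a>0$, this proves positive definiteness and the determinant identity. The norm bound follows from $z^TB_+z\le z^TBz+(u^Tz)^2$ for all $z$. □

From now on, write

$$\Delta_k=f_k-f_{k+1},\qquad q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2}.$$

**Lemma 2** *Under Assumption 1, Algorithm 1 is well defined, every $x_k$ lies in $\Omega$, every $B_k$ is positive definite, and each step satisfies*

$$\Delta_k\ge\eta\,\frac{\|g_k\|^2q_k}{\|B_k\|}>0. \tag{7}$$

*Proof* Suppose that $x_k\in\Omega$, $B_k$ is positive definite and $g_k\ne0$. Then

$$-g_k^Td_k=d_k^TB_kd_k=q_k\|d_k\|^2,\qquad -g_k^Td_k=g_k^TB_k^{-1}g_k\ge\frac{\|g_k\|^2}{\|B_k\|}>0 .$$

Proposition 1 applies, and inserting the product of these two relations into (5) gives (7). In particular, $x_{k+1}\in\Omega$. If the test in (3) is passed, then $y_k^Ts_k>0$ and Lemma 1 applies. So $B_{k+1}$ is positive definite in either case of (3), and the result follows by induction. □

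Let $\tilde K$ be the set of indices $k$ at which the test in (3) is passed.

**Theorem 1** *Under Assumption 1, Algorithm 1 either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{8}$$

*Proof* Suppose that the sequence is infinite and (8) fails. Then there is $\delta>0$ with $\|g_k\|\ge\delta$ for all $k$. Since $f$ is bounded below, $\sum_k\Delta_k<\infty$. The set $\tilde K$ is infinite, for otherwise $B_k$ would eventually be a fixed positive definite matrix, and (7) would keep $\Delta_k$ away from zero.

Put $m=\epsilon\delta^\gamma$ and $C=\max\{L^2/m,\ 1/(m\eta\delta^2)\}$. For $k\in\tilde K$ we have $y_k^Ts_k\ge m\|s_k\|^2$ and $\|y_k\|\le L\|s_k\|$. So (6) and (7) give

$$\|B_{k+1}\|\le\|B_k\|+C,\qquad \frac{\det B_k}{\det B_{k+1}}\le\frac{q_k}{m}\le C\|B_k\|\Delta_k . \tag{9}$$

For $k\notin\tilde K$ the matrix does not change.

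Fix $r$ with $\sum_{k\ge r}\Delta_k\le1/(4C^2)$. For an integer $t\ge\|B_r\|/C$, let $J$ consist of the first $t$ indices $k\ge r$ in $\tilde K$, and put $l=1+\max J$. By (9), $\|B_k\|\le2Ct$ for $r\le k\le l$. Multiplying the determinant ratios and applying the arithmetic-geometric mean inequality, we obtain

$$\frac{\det B_r}{\det B_l}\le\prod_{k\in J}\big(2C^2t\,\Delta_k\big)\le\Big(2C^2\sum_{k\in J}\Delta_k\Big)^t\le2^{-t}. \tag{10}$$

Therefore

$$2^t\det B_r\le\det B_l\le\|B_l\|^n\le(2Ct)^n .$$

Since $\det B_r>0$ is fixed, this is impossible for large $t$. □

In particular, under Assumption 1 any positive stopping tolerance is reached after finitely many iterations.

## 4 Comparison with earlier proofs

The decrease estimate (5) appears in [2]. The treatment of a finite $\tilde K$ and the bounds on $y_k$ for $k\in\tilde K$ follow [1, 2]. The main simplification is in the matrix argument.

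Both earlier routes use the identity

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\frac{\|y_k\|^2}{y_k^Ts_k}. \tag{11}$$

Powell sums (11) to bound the average of the subtracted terms, converts this into a bound on their product, and combines that with a product of determinant ratios. The potential argument combines (11) with the logarithm of the determinant identity, regroups the terms around the angle between $d_k$ and $-g_k$, and bounds $\psi$ from below. The proof in [2] needs in addition the conclusion of [5] that, for some $a_1,a_2>0$,

$$\|B_ks_k\|\le a_1\|s_k\|,\qquad s_k^TB_ks_k\ge a_2\|s_k\|^2 \tag{12}$$

for infinitely many $k$.

Here these steps are replaced by (10). Discarding the negative term costs a factor of order $t$ in each determinant ratio, and taking the mean of $t$ summable decreases cancels that factor. Table 1 lists what each route requires.

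**Table 1 Ingredients of the matrix argument**

| Ingredient | Powell's route [3, 4] | Potential route [5–7] | This paper |
|---|---|---|---|
| Determinant identity | yes | yes | yes |
| Linear growth bound for $B_k$ | yes | no | yes |
| Trace identity (11) | yes | yes | no |
| Use of the size of the negative term | yes | yes | no |
| Potential $\psi$ and its lower bound | no | yes | no |
| Uses of the mean inequality or of $\ln z\le z-1$ | 2 | 2 | 1 |

The best form of the potential argument is also brief, and the saving over it lies in the ingredients more than in the number of lines. The next two remarks show that the present proof uses strictly less information about the update.

**Remark 3** The relations (6) do not imply (12), even with ideal curvature bounds. For $k\ge1$, take

$$B_k=\operatorname{diag}(1,k),\qquad s_k=(1,k^{-1/2})^T,\qquad y_k=2s_k .$$

This is not a BFGS sequence, but consecutive matrices satisfy both relations in (6), and $y_k^Ts_k/\|s_k\|^2=\|y_k\|^2/y_k^Ts_k=2$. Nevertheless $\|B_ks_k\|/\|s_k\|=\sqrt k\to\infty$. So Lemma 1 does not contain the Byrd-Nocedal theorem in another form.

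**Remark 4** Theorem 1 remains true if, for $k\in\tilde K$, the matrix $B_{k+1}$ is any symmetric matrix with

$$U(B_k,s_k,y_k)\preceq B_{k+1}\preceq B_k+\frac{y_ky_k^T}{y_k^Ts_k}$$

in the positive semidefinite order. The left inequality preserves positive definiteness and the determinant bound in (9). The right inequality preserves the norm bound. The proof therefore applies even when the negative term in (2) is deleted from the algorithm.

The earlier routes do yield more than convergence, notably rates for convex problems [5, 7]. We claim no rate here.

## 5 Conclusions

The global convergence theorem of Wan, Huang and Zheng has been proved at full strength under Assumption 1, which their hypotheses imply. The proof quotes no lemma of [2] and no convergence result for quasi-Newton methods. Beyond the decrease given by the line search, it uses a norm bound, the determinant identity and one application of the arithmetic-geometric mean inequality.
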